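# THE COMPLEXITY OF STATE CONSTRAINED CONTROL PROBLEMS GOVERNED BY PARABOLIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to solve globally a control problem for a semilinear parabolic obstacle problem on the unit cube of $\mathbb R^d$, with a tolerance $\varepsilon$ on the cost and on the pointwise state constraints. The controls are distributed and lie in a ball of $L^q$, the data satisfy Lipschitz conditions, and the cost is convex in the control. For $q>d/2+1$ we give an algorithm whose running time is $\exp(\varepsilon^{-dq/(2q-1)})$, up to logarithmic factors in the exponent. The same holds for $q=d/2+1$ if the state constraints are pointwise bounds. Under the Exponential Time Hypothesis the power $dq/(2q-1)$ cannot be lowered, even with the zero obstacle, a convex cost and convex state constraints. For $1<q<d/2+1$ the problem is NP-hard at a fixed tolerance.

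**Key words.** Parabolic variational inequalities, State constraints, Unbounded controls, Global optimization, Complexity.

**AMS Classification:** 49J40, 49M25, 68Q17, 90C26

## 1. Introduction.

### 1.1. Formulation of the problem.

Our subject is the cost of computing a global solution of a state constrained control problem governed by a parabolic variational inequality.

Take $d\ge1$, $\Omega=]0,1[^d$ with boundary $\Gamma$, $Q=\Omega\times]0,1[$ and $\Sigma=\Gamma\times]0,1[$. Points of $\overline Q$ are written $z=(x,t)$. Let $Ay=-\sum_{j,k}D_j(a_{jk}(x)D_ky)$. The state $y=y_v$ of a control $v$ and its slackness variable $\theta=\theta_v$ are defined by

$$\begin{cases}\partial_ty+Ay+f(y)=v+\theta\ \text{ in }Q,\qquad \dfrac{\partial y}{\partial n_A}+by=0\ \text{ on }\Sigma,\qquad y(0)=0,\\ y\ge\psi,\qquad\theta\ge0,\qquad\theta\,(y-\psi)=0\ \text{ in }Q.\end{cases}\tag{1.1}$$

We put $q_*=d/2+1$ and $U_{ad}=\{v\in L^q(Q)\mid\|v\|_q\le M\}$. When $q\le q_*$ we also ask that $v\in L^\infty(Q)$, with no bound on this norm, so that all states are continuous. The control problem is

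$$(\mathcal P)\quad\begin{cases}\text{minimize }J(v)=\displaystyle\int_Q\big(L(z,y_v)+G(z,v)\big)\,dz+\int_\Omega\ell(x,y_v(x,1))\,dx\\ \text{subject to }v\in U_{ad},\quad F(z,y_v(z))\le0\quad\forall z\in\overline Q.\end{cases}$$

The following data are fixed.

**(H1)** The numbers $q>1$, $M>0$, $b\ge0$ are rational. The matrix $(a_{jk})$ is symmetric, of class $\mathcal C^2(\overline\Omega)$, and has ellipticity constant $m_o>0$. The function $f$ is Lipschitz with constant $C_o\ge1$. The obstacle $\psi\in\mathcal C^2(\overline Q)$ satisfies $\psi(\cdot,0)\le0$ and $\partial\psi/\partial n_A+b\psi\le0$. The functions $a_{jk},f,\psi$ can be evaluated to any number of digits in polynomial time.

The input consists of a rational $\varepsilon\in]0,1/2[$, an integer $n\ge2$, and functions $L,G,\ell,F$ such that:

**(H2)** $L,\ell,F$ are $C_o$-Lipschitz in $y$, $n$-Lipschitz in the other variables, and bounded by $n$ at $y=0$.

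**(H3)** $G(z,\cdot)$ is convex, $|G(z,0)|\le n$, and
$$|G(z,v)-G(z',v')|\le n(1+|v|+|v'|)^q\,(|z-z'|+|v-v'|).$$

We do not assume that $L,\ell,F$ are convex, nor any constraint qualification. For $q>q_*$ the states are uniformly bounded, so quadratic tracking of uniformly bounded Lipschitz targets is covered after truncation. In some statements we add:

**(H4)** $F(z,y)=\max(\alpha(z)-y,\ y-\beta(z))$, where $\alpha,\beta$ are $n$-Lipschitz and bounded by $n$.

Time is counted in bit operations. The input functions are given by subroutines which return their values to a requested number of digits.

**Definition 1.1.** *An algorithm solves $(\mathcal P)$ with tolerance $\varepsilon$ if it either states correctly that $(\mathcal P)$ is infeasible, or returns a step function $v\in U_{ad}$ and a number $j$ such that*
$$F(z,y_v(z))\le\varepsilon\ \text{ on }\overline Q,\qquad J(v)\le\inf(\mathcal P)+\varepsilon,\qquad|j-J(v)|\le\varepsilon.$$

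We show that the difficulty of this task is governed by the exponent
$$\gamma=\frac{dq}{2q-1}.$$

- If $q>q_*$, or if $q=q_*$ and (H4) holds, time $\exp\big(C\varepsilon^{-\gamma}\log^C(n/\varepsilon)\big)$ is sufficient (Theorem 4.1). The limit case includes $L^2$ balls in dimension two, where $\gamma=4/3$.
- If $q\ge q_*$, $\psi=0$ and $f(0)=0$, the Exponential Time Hypothesis excludes time $\exp(c\,\varepsilon^{-\gamma})$ for some $c>0$, even for convex data with $n$ polynomial in $1/\varepsilon$ (Theorem 5.1).
- If $q<q_*$, $\psi=0$ and $f(0)=0$, the problem is NP-hard for each fixed $\varepsilon$ (Theorem 5.1).

Problem $(\mathcal P)$ was discretized by Bergounioux and Zidani [7], for $q>q_*$ and on convex domains. They relax the constraints in integral form, and prove convergence of the optimal values when the steps, and then the relaxation parameter, tend to zero. They leave open the solution of the discrete problems, which are nonconvex because of the complementarity condition. We prove that the value of their relaxed problem is itself NP-hard to approximate (Corollary 5.1).

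For elliptic obstacle problems, sufficient conditions for global optimality were obtained by Mignot [15], by Ahmad Ali, Deckelnick and Hinze [1], and by Christof and Wachsmuth [9]. First order conditions with state constraints are in [16]. Pokotylo and Manns [17] compute lower bounds for bilinear elliptic control problems. In finite dimension, complementarity problems are NP-hard when the matrix is part of the input [10], whereas our operator is fixed. None of these works gives a running time for $(\mathcal P)$.

The main difficulty is that a control in $L^q$ may concentrate at places and scales which are unknown in advance. A control of norm $M$ can sustain a pattern of amplitude $\varepsilon$ on $m^{d+1}$ cells of side $1/m$ and duration $1/m^2$ as long as $\varepsilon\lesssim m^{-(2-1/q)}$. Such a block can carry $m^d\approx\varepsilon^{-\gamma}$ bits. The algorithm rests on the fact that no distribution of the control over several scales carries substantially more.

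Several tools are borrowed. We split the Green operator as in the fast multipole method [11], and obtain low rank by iterating an interior estimate, as Bebendorf and Hackbusch do [5]. The selection of cells by their local norm goes back to Birman and Solomyak [8]. Dynamic programming over geometric cuts is used in [4, 6], and [6] obtains matching lower bounds for graph problems by embedding formulas in grids.

**Notation.** The norm of $L^p(Q)$ is $\|\cdot\|_p$. Balls and Hölder constants in $\overline Q$ refer to $\operatorname{dist}(z,z')=\max(|x-x'|_\infty,|t-t'|^{1/2})$. Positive constants $c,C,C_i$ depend only on the data in (H1). In Sections 2–4, *polynomial* means bounded by $(n/\varepsilon)^C$, and $\lambda=\lceil\log_2(n/\varepsilon)\rceil$.

### 1.2. Preliminaries.

Let $Ku$ be the solution of $\partial_tw+Aw=u$ with the Robin condition and $w(0)=0$. Let $e^{-sA}$ be the corresponding semigroup, which is contractive in $L^1$ and in $L^\infty$.

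**Proposition 1.1.** *There is $\nu\in]0,1[$ such that the following holds.*

*i) The kernel of $K$ lies between $0$ and $C\operatorname{dist}(z,z')^{-d}$. Hence $K$ is bounded on each $L^p(Q)$, and from $L^p(Q)$ into $\mathcal C(\overline Q)$ if $p>q_*$.*

*ii) The $\nu$-Hölder constant of $Ku$ is at most $C\|u\|_\infty$. Moreover $|e^{-sA}\varphi-\varphi|\le Cs^{\nu/2}\|\varphi\|_{W^{1,\infty}(\Omega)}$.*

*iii) If $u=0$ on a ball $B$ of $\overline Q$ with center $z$ and radius $r\le1$, then*
$$|Ku(z')-Ku(z)|\le C(\operatorname{dist}(z,z')/r)^\nu\sup_B|Ku|\qquad\forall z'\in B.$$

*Proof -* These are the Gaussian bound of [3] and the De Giorgi–Nash estimates [13, Chapter III]. To treat the boundary, write $\int_\Gamma w\varphi=\int_\Omega\operatorname{div}(w\varphi\,\xi)$ with $\xi_i=2x_i-1$, and reflect evenly across the faces. This gives an equation in divergence form on $\mathbb R^d$ with bounded measurable coefficients. ∎

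**Lemma 1.1.** *Let $p>q_*$, $\delta\ge0$ and $u,g\in L^p(Q)$ with $g\ge0$. Let $w$ be a continuous weak solution of $\partial_tw+Aw=u$ with the Robin condition. If $w(0)\le\delta$, and $u\le C_ow+g$ a.e. on $\{w>\delta\}$, then $w\le e^{C_o}(\delta+Kg)$.*

*Proof -* The function $\bar w=e^{C_ot}(\delta+K(e^{-C_ot}g))$ satisfies $\bar w\ge\delta$, $\partial_t\bar w+A\bar w=C_o\bar w+g$, and has nonnegative Robin data. Test the equation of $w-\bar w$ with $(w-\bar w)^+$ and apply Gronwall's lemma. If $p<2$, the energy inequality is justified by approximating the sources with bounded ones. ∎

**Theorem 1.1.** *For $v\in L^p(Q)$, $p>q_*$, system (1.1) has a unique solution in $\mathcal C(\overline Q)\times L^p(Q)$, and*
$$0\le\theta_v\le(\partial_t\psi+A\psi+f(\psi)-v)^+.\tag{1.2}$$
*Suppose that $\tilde y=K(\tilde v+\tilde\theta-f(\tilde y))$ with $\tilde v,\tilde\theta\in L^p(Q)$, that $\tilde\theta\ge0$ and $\tilde y\ge\psi-\delta$, and that $\tilde\theta=0$ a.e. on $\{\tilde y>\psi+\delta\}$. Then*
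$$|\tilde y-y_v|\le C(\delta+K|\tilde v-v|).\tag{1.3}$$

*Proof -* Existence follows by the classical bounded penalization. Replace $\theta$ by the right-hand side of (1.2) multiplied by $\min(1,(1-(y-\psi)/\delta)^+)$. Testing with $(\psi-y)^+$ gives $y\ge\psi$. By Lemma 1.1 these solutions converge uniformly as $\delta\to0$, and a weak limit of the penalty terms is the required $\theta$.

Next, $\tilde\theta=0$ where $\tilde y-y_v>\delta$, and $\theta_v=0$ where $y_v-\tilde y>\delta$. Lemma 1.1 applied to $\pm(\tilde y-y_v)$ gives (1.3), and uniqueness follows. ∎

We shall also use that a function $w$ with $\nu$-Hölder constant $H$ satisfies
$$\|w\|_\infty\le Hr^\nu+Cr^{-d-2}\|w\|_1\qquad(0<r\le1).\tag{1.4}$$

## 2. Reduction to bounded controls.

In Sections 2–4 we assume (H1)–(H3), and either $q>q_*$, or $q=q_*$ and (H4).

**Proposition 2.1.** *There is a polynomial bound $R\ge1$ such that, for each feasible control $\bar v$, some $v\in U_{ad}$ satisfies*
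$$|v|\le R,\qquad F(\cdot,y_v)\le C\varepsilon,\qquad J(v)\le J(\bar v)+C\varepsilon.$$

*Proof -* Write $\bar y=y_{\bar v}$. For $\eta\in[0,1[$ put $v^o=(1-\eta)\,\bar v\,\mathbf 1_{\{|\bar v|\le R\}}$. By convexity $G(z,s)\ge G(z,0)-n|s|$, and therefore
$$\|\bar v-v^o\|_1\le C(\eta+R^{1-q}),\qquad\int_QG(z,v^o)\le\int_QG(z,\bar v)+Cn(\eta+R^{1-q}).\tag{2.1}$$

If $q>q_*$, take $\eta=0$, $v=v^o$ and fix $p\in]q_*,q[$. Then $\|\bar v-v\|_p^p\le M^qR^{p-q}$, and (1.3) gives the result.

If $q=q_*$, truncation may violate the state constraints. We correct it by a feedback.

*Step 1: the state constraints.* For $\varphi=\alpha,\beta$ put $\varphi^r(t)=r^{-1}\int_0^re^{-sA}\varphi(t)\,ds$. This function satisfies the Robin condition, $|\partial_t\varphi^r|\le n$ and $|A\varphi^r|\le2n/r$. By Proposition 1.1 ii), we have $|\varphi^r-\varphi|\le\varepsilon$ for some $r$ with $1/r$ polynomial. Choose a polynomial bound $\Lambda$ for the two functions $|\partial_t\varphi^r+A\varphi^r+f(\varphi^r)|$. It does not depend on $\eta$ or $R$. Define
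$$g(z,s)=\begin{cases}\max(v^o(z),\Lambda)&\text{if }s\le\alpha(z)-2\varepsilon,\\ v^o(z)&\text{if }\alpha(z)-\varepsilon\le s\le\beta(z)+\varepsilon,\\ \min(v^o(z),-\Lambda)&\text{if }s\ge\beta(z)+2\varepsilon,\end{cases}$$
with affine interpolation in $s$. Then $g$ is bounded, and it is Lipschitz and nonincreasing in $s$. By (1.3), an iterate of $v\mapsto g(\cdot,y_v)$ is a contraction of $L^\infty(Q)$. Let $v$ be the fixed point and $y=y_v$.

Since $\beta\ge\bar y\ge\psi$, we have $\theta_v=0$ and $v\le-\Lambda$ on $\{y-\beta^r>3\varepsilon\}$. On $\{\alpha^r-y>3\varepsilon\}$ we have $v\ge\Lambda$. Lemma 1.1 applied to $y-\beta^r$ and to $\alpha^r-y$ gives $F(\cdot,y)\le C\varepsilon$.

*Step 2: the norm and the cost.* As $g(\cdot,\bar y)=v^o$, we have $v\le v^o$ where $y>\bar y$, and $v\ge v^o$ where $y<\bar y$. Lemma 1.1 yields
$$|y-\bar y|\le CK|\bar v-v^o|\le C\eta K|\bar v|+CK\big(|\bar v|\mathbf 1_{\{|\bar v|>R\}}\big).$$
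The set $E=\{v\ne v^o\}$ is contained in $\{|y-\bar y|>\varepsilon\}$. Chebyshev's inequality, in $L^q$ for the first term and in $L^1$ for the second, gives
$$|E|\le C(\eta/\varepsilon)^q+CR^{1-q}/\varepsilon.$$
On $E$, the value of $v$ lies between $v^o$ and one of the numbers $\pm\Lambda$. Hence
$$\|v\|_q^q\le(1-\eta)M^q+\Lambda^q|E|,\qquad\int_Q\big(G(z,v)-G(z,v^o)\big)\le Cn(1+\Lambda)^{q+1}|E|^{1-1/q}.$$
The terms in $L$ and $\ell$ change by at most $C\|\bar v-v^o\|_1$. Since $q>1$, we may choose first $1/\eta$ and then $R\ge\Lambda$, both polynomial, so that $\Lambda^q|E|\le\eta M^q$ and all the errors in the cost, including (2.1), are at most $\varepsilon$. ∎

By (1.2) and (1.3), if $v\in U_{ad}$ and $|v|\le R$, then $y_v=Ku$, where $u=v+\theta_v-f(y_v)$ satisfies
$$\|u\|_\infty\le C_1R,\qquad\|u\|_q^q+1\le C_1.\tag{2.2}$$

## 3. Discretization of the state equation.

### 3.1. The grid.

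The *cells* of level $i$ are the boxes of the uniform partition of $Q$ with side $\rho=2^{-i}$ and duration $\rho^2$. We write $\rho_S$ for the side of the cell $S$. Each cell $S\ne Q$ has a parent $\widehat S$.

We stop at a side $h$ such that $1/h$ is comparable to a sufficiently large fixed power of $n/\varepsilon$. There are thus $O(\lambda)$ levels. The $N=h^{-d-2}$ cells of the last level are called *pixels*. Let $\mathcal V_h$ be the space of functions constant on each pixel, and $\Pi$ the averaging operator onto $\mathcal V_h$.

**Lemma 3.1.** *i) We have $\|K(u-\Pi u)\|_\infty\le Ch^c\|u\|_\infty$.*

*ii) The matrix of $\Pi K$ on $\mathcal V_h$ can be computed within $\eta$ in time polynomial in $1/(h\eta)$.*

*Proof -* The adjoint of $K$ is obtained by reversing time. By duality, Proposition 1.1 ii) gives $\|K(u-\Pi u)\|_1\le Ch^\nu\|u\|_\infty$, and i) follows from (1.4).

For ii), we approximate $K\mathbf 1_P$ for each pixel $P$ by the implicit Euler scheme with linear finite elements. With steps $\tau$ and $h'$, the squared error in $L^\infty(0,1;L^2(\Omega))$ is at most $C(\tau+h'^2/\tau)$ [7, Theorem 3.2]. It suffices to take $\tau=h'$ equal to a suitable power of $h\eta$. ∎

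### 3.2. Approximation of distant interactions.

Let $\mathcal N(S)$ be the union of $S$ and the cells of the same level that touch it. For $S\ne Q$ put $I(S)=\mathcal N(\widehat S)\setminus\mathcal N(S)$. Then $\operatorname{dist}(S,I(S))\ge\rho_S$, and a point lies in a bounded number of sets $I(S)$ of each level.

For a pixel $P$, the set $\mathcal N(P)$ and the sets $I(S)$ with $P\subset S\ne Q$ form a partition of $Q$. Thus, on $\mathcal V_h$,
$$\Pi K=\sum_{S\ne Q}K_S+\sum_P\mathbf 1_{\mathcal N(P)}\Pi K\mathbf 1_P,\qquad K_S=\mathbf 1_{I(S)}\Pi K\mathbf 1_S,\tag{3.1}$$
where the indicator functions act by multiplication.

**Lemma 3.2.** *For each $S\ne Q$ one can compute in polynomial time a rational matrix $U_S$ and an integer matrix $X_S$ such that*
$$\|K_Su-U_SX_Su\|_\infty\le h\|u\|_\infty\qquad\forall u\in\mathcal V_h.$$
*The matrix $X_S$ has at most $C\lambda^{d+3}$ rows, has polynomially bounded entries, and acts only on $u|_S$. The columns of $U_S$ are supported in $I(S)$.*

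*Proof -* Let $u$ be supported in $S$ and put $w=Ku$. For an integer $k$ and $0\le i\le k$, set
$$E_i=\{z\in\overline Q\mid\operatorname{dist}(z,I(S))\le i\rho_S/(2k)\}.$$
Choose in each $E_i$ a net of mesh $c\rho_S/k$, with at most $Ck^{d+2}$ points. Suppose that $w$ vanishes on all these nets. If $c$ is small, Proposition 1.1 iii) gives $\sup_{E_i}|w|\le\frac12\sup_{E_{i+1}}|w|$ for $i<k$.

Therefore $\|K_Su\|_\infty\le C2^{-k}\|u\|_\infty$ on a subspace of codimension at most $Ck^{d+3}$. By the min-max principle, all but $Ck^{d+3}$ singular values of $K_S$ are at most $C2^{-k}\sqrt N$. Take $k$ equal to a large multiple of $\lambda$. We compute the truncated singular value decomposition within a large power of $h$, using Lemma 3.1 ii). We then round its factors and move the common denominator into $U_S$. ∎

### 3.3. Error estimate.

Set $m=\lceil(\lambda/\varepsilon)^{q/(2q-1)}\rceil$. For $u\in\mathcal V_h$ define
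$$\mu_u(S)=\sum_{P\subset S}|P|\,\lceil|u_P|^q\rceil.$$
We call $S$ *heavy* for $u$ if $S=Q$ or if
$$\rho_S^{\,2q-d-2}\,\mu_u(S)>m^{1-2q}.\tag{3.2}$$
Since $q$ is rational, this can be tested exactly. Since $2q\ge d+2$, the parent of a heavy cell is heavy. The approximate state is
$$Y(u)=\sum_{S\ne Q,\ S\text{ heavy}}U_SX_Su.$$

**Theorem 3.1.** *Let $u\in\mathcal V_h$ satisfy $\|u\|_\infty\le C_1R$ and $\mu_u(Q)\le C_1$. Then $\|Y(u)-Ku\|_\infty\le C\varepsilon$, and at most $C\lambda m^{d+1}$ heavy cells have side less than $1/m$.*

*Proof -* If $S$ is not heavy, Proposition 1.1 i) and Hölder's inequality give
$$\|K_Su\|_\infty\le C\rho_S^{-d}\int_S|u|\le C\big(\rho_S^{2q-d-2}\mu_u(S)\big)^{1/q}\le C\varepsilon/\lambda.$$
At any point there are $O(\lambda)$ such terms. The replacement of $K_S$ by $U_SX_S$ for the heavy cells costs $C\lambda hR$. The second sum in (3.1) contributes $Ch^2R$, and $\|\Pi Ku-Ku\|_\infty\le Ch^\nu R$. By the choice of $h$, the total is at most $C\varepsilon$.

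By (3.2), the number of heavy cells of a given side $\rho<1/m$ is at most $C_1m^{2q-1}\rho^{2q-d-2}\le C_1m^{d+1}$. ∎

## 4. Solution of the optimal control problem.

### 4.1. The discretized problem.

Let $z_P=(x_P,t_P)$ be the center of the pixel $P$. The unknowns of the finite problem $(\mathcal P_h)$ are functions $v,u\in\mathcal V_h$ with values in $h\mathbb Z$, such that $|v|\le R$ and $|u|\le C_1R$. Writing $Y=Y(u)$, we impose
$$\mu_u(Q)\le C_1,\qquad\sum_P|P|\,h\lfloor|v_P|^q/h\rfloor\le M^q,\tag{4.1}$$
$$\big|\min\big(Y_P-\psi(z_P),\ u_P-v_P+f(Y_P)\big)\big|\le C_2\varepsilon,\qquad F(z_P,Y_P)\le C_2\varepsilon\qquad\forall P.\tag{4.2}$$
We minimize
$$J_h=\sum_P|P|\big(L(z_P,Y_P)+G(z_P,v_P)\big)+h^d\sum_{P\text{ touching }t=1}\ell(x_P,Y_P).$$
The values of the data are understood as the rational approximations, within $\varepsilon$, returned by the subroutines. This affects only the constants.

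**Proposition 4.1.** *If $C_2$ is large enough, the following holds.*

*i) If $\bar v$ is feasible for $(\mathcal P)$, then $(\mathcal P_h)$ has a feasible point with $J_h\le J(\bar v)+C\varepsilon$.*

*ii) If $(v,u)$ is feasible for $(\mathcal P_h)$, then $v'=(1-Ch)v$ belongs to $U_{ad}$ for a suitable $C$. It satisfies $F(\cdot,y_{v'})\le C\varepsilon$ and $|J(v')-J_h|\le C\varepsilon$.*

*Proof -* i) Let $\hat v$ be given by Proposition 2.1, with state $\hat y=K\hat u$ and slackness variable $\hat\theta$. Obtain $v,u$ by rounding $\Pi\hat v,\Pi\hat u$ towards zero. Jensen's inequality and (2.2) give (4.1). Lemma 3.1 and Theorem 3.1 give $\|Y-\hat y\|_\infty\le C\varepsilon$.

Up to $C\varepsilon$, the two arguments of the minimum in (4.2) are therefore $\min_{\overline P}(\hat y-\psi)$ and $(\Pi\hat\theta)_P$. These numbers are nonnegative, and one of them is zero. So (4.2) holds. The bound on $J_h$ follows from (H2), (H3) and Jensen's inequality for $G(z_P,\cdot)$.

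ii) By (4.1), $\|v\|_q^q\le M^q+h$, so that $v'\in U_{ad}$. Put $\tilde y=Ku$. Let $\tilde\theta=u-v+f(Y)$ where this quantity exceeds $(C_2+1)\varepsilon$, and $\tilde\theta=0$ elsewhere. By (4.2) and Theorem 3.1, the assumptions of (1.3) hold with $\delta=C\varepsilon$ and $\|\tilde v-v'\|_\infty\le C\varepsilon$. Hence $\|Y-y_{v'}\|_\infty\le C\varepsilon$, and (H2), (H3) give the conclusion. ∎

### 4.2. Decomposition of the cylinder.

The *zone* of a cell $S\ne Q$ is $Z(S)=\mathcal N(\widehat S)$, and $Z(Q)=Q$. It contains $S$ and $I(S)$. Each pixel lies in $O(\lambda)$ zones.

A *box* is a product of intervals made of pixels, and two boxes *meet* if they share a pixel. We say that $S$ is *closed* at a box $B$ if $Z(S)\subset B$. It is *open* at $B$ if $Z(S)$ meets $B$ without being contained in $B$.

**Lemma 4.1.** *Let $u$ be as in Theorem 3.1. One can split $Q$ recursively into pairs of boxes, down to the pixels, so that at most $N_o=C\lambda^2m^d$ heavy cells are open at each box.*

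*Proof -* Consider a box $B$ with sides $l_1,\dots,l_d$ and duration $l_0$. Put
$$s=\max(l_1,\dots,l_d,\sqrt{ml_0}),\qquad s'=\min(s,1).$$
If $s\le\sqrt m\,h$, then $B$ has at most $m^{d/2}$ pixels and meets at most $C\lambda m^{d/2}$ zones. We split it arbitrarily.

Otherwise, $B$ is at least two pixels thick in a direction which attains the maximum. We cut across this direction, at a grid position chosen uniformly in the middle third. We count the heavy cells whose zones are crossed by the cut.

*Cells of side $\rho\ge s'/m$.* At each level, a cut in time crosses at most $C(1+s'/\rho)^d\le Cm^d$ zones. For a cut in space we have $s=s'$, and the number is at most
$$C\Big(1+\frac s\rho\Big)^{d-1}\Big(1+\frac{s^2}{m\rho^2}\Big)\le Cm^d.$$

*Cells of side $\rho<s'/m$.* By Theorem 3.1 at most $C\lambda m^{d+1}$ of them are heavy. A given zone is crossed with probability at most $C\rho/s$ for a cut in space, and $Cm\rho^2/s^2$ for a cut in time. Both numbers are at most $C/m$.

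Hence some cut crosses at most $C\lambda m^d$ zones of heavy cells, and we choose it. Each part has at most two thirds of the pixels of $B$, so a box has $O(\lambda)$ ancestors split in this way. If $S$ is open at a box, its zone is crossed by the cut of the last ancestor containing that zone. The bound follows. ∎

### 4.3. The algorithm.

The splitting of Lemma 4.1 depends on the unknown solution. We therefore treat all boxes and all cuts.

**Theorem 4.1.** *Assume (H1)–(H3), and either $q>q_*$, or $q=q_*$ and (H4). There is a deterministic algorithm which solves $(\mathcal P)$ with tolerance $\varepsilon$ in time*
$$\exp\big(C\,\varepsilon^{-\gamma}\log^C(n/\varepsilon)\big),\qquad\gamma=\frac{dq}{2q-1}.$$

*Proof -* By Proposition 4.1, applied with $\varepsilon/C$ in place of $\varepsilon$, it is enough to solve $(\mathcal P_h)$ exactly.

*Step 1: a local formulation.* Let $T_S(u)$ be the vector formed by $X_Su$ (omitted if $S=Q$) and by the numbers $N\mu_u(S')$ for the children $S'$ of $S$. It has $O(\lambda^{d+3})$ integer entries in a polynomial range. It is a sum of contributions of the pixels of $S$.

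We give each cell a *label*, which is either empty or an integer vector in this range. We require:

(a) A nonempty label of $S$ equals $T_S(u)$.

(b) The label of $Q$ is nonempty. The label of $S\ne Q$ is nonempty if and only if the label of $\widehat S$ is nonempty and the value of $\mu_u(S)$ recorded there satisfies (3.2).

By induction on the level, the nonempty labels are then exactly those of the heavy cells. So $Y_P$ can be computed from the labels. The *conditions at $P$* are (4.2), with $Y_P$ so computed, and (b) for the cells containing $P$. These conditions, and the contribution of $P$ to $J_h$, involve only $v_P$, $u_P$ and the labels of the cells whose zones contain $P$.

*Step 2: partial solutions.* A *partial solution* on a box $B$ consists of values $v_P,u_P$ for $P\subset B$, and of labels for the cells whose zones meet $B$. It must satisfy the conditions at each $P\subset B$, and (a) for the cells closed at $B$. Its cost is the contribution of $B$ to $J_h$. Its *signature* records:

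- the open cells with nonempty labels, and these labels;
- for each of these cells $S$, the contribution of $S\cap B$ to $T_S(u)$;
- the contributions of $B$ to the two sums in (4.1).

Suppose that $B$ is cut into $B_1,B_2$. A cell whose zone meets both parts is open at both. Two partial solutions on $B_1,B_2$ form a partial solution on $B$ if and only if they give the same labels to these cells, and (a) holds for those of them which are closed at $B$. This can be read from the two signatures, which also determine the signature on $B$. The costs add.

*Step 3: the recursion.* We keep only signatures listing at most $N_o$ cells. For each box and each such signature, we store the cheapest partial solution found. For pixels we enumerate all possibilities. For the other boxes, taken by increasing volume, we try all cuts and all pairs of stored solutions. At $B=Q$ we return the cheapest stored solution satisfying (4.1), or declare infeasibility if there is none.

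All cells are closed at $Q$, so a returned solution is feasible for $(\mathcal P_h)$. Conversely, take a solution of $(\mathcal P_h)$ and its splitting from Lemma 4.1. By induction from the pixels, each box of this splitting has a stored partial solution with the same signature as the restriction of the given solution, and with no greater cost. Thus the algorithm finds an optimum.

The number of boxes and cuts is polynomial. Each listed cell takes $O(\lambda^{d+4})$ bits, so there are at most $\exp(C\lambda^{d+6}m^d)$ signatures. Since $m^d\le C(\lambda/\varepsilon)^\gamma$, the time bound follows. ∎

## 5. Lower bounds.

In this section we assume (H1), $\psi=0$ and $f(0)=0$. We encode Boolean formulas in $(\mathcal P)$.

For parameters $\rho,\omega>0$ and $x_*=(\frac14,\dots,\frac14)$, we rescale by
$$y(x_*+\rho x,\rho^2t)=\omega Y(x,t),\qquad v(x_*+\rho x,\rho^2t)=\omega\rho^{-2}V(x,t).$$
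Then (1.1) and (1.2) become
$$\mathcal LY+f_\rho(Y)=V+\Theta,\qquad Y\ge0,\qquad0\le\Theta\le V^-,\qquad\Theta Y=0.\tag{5.1}$$
Here $\mathcal L=\partial_t-\sum D_j(a_{jk}(x_*+\rho x)D_k)$ and $|f_\rho(Y)|\le C_o\rho^2Y$. In Sections 5.1–5.3 we use these variables, and $\rho$ is less than a small constant. All constants are independent of $\rho$, of $\omega$ and of translations, and are chosen rational.

### 5.1. A switch.

Let $e=(1,0,\dots,0)$ and $O_r^\pm=\{x\mid|x\mp e|_\infty\le r\}$. For $s>0$ put
$$D=[-3,3]^d\times[-2,s],\qquad D_o=]-2,2[^d\times]-1,0].$$
We call $D$ a *switch*, and the two sets $O^\pm_{r/2}\times\{s\}$ its *outlets*. Consider the conditions
$$|V|\le\eta\ \text{ in }D_o,\qquad V\le-\frac{4-2\eta}s\ \text{ in }(O_r^+\cup O_r^-)\times]0,s[.\tag{5.2}$$

**Lemma 5.1.** *There are $0<r<\eta<1/4$ such that the following holds for all small $s$. If (5.1) and (5.2) hold, $Y\le7$ in $D$, and $Y\le3+|x_1|+\eta$ in $D_o$, then $Y$ vanishes on at least one outlet.*

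*Proof -* For small $\rho$ we have $|\mathcal LY|\le2\eta$ in $D_o$. We claim that, if $\eta$ is small and $\rho\le\eta$,
$$\min(Y(e,0),Y(-e,0))\le4-4\eta.$$
Otherwise take counterexamples with $\eta\to0$. By the interior Hölder and energy estimates, a subsequence converges, locally uniformly in $D_o$, to a solution $Y$ of a homogeneous parabolic equation with constant coefficients. It satisfies $Y\le3+|x_1|$ and $Y(\pm e,0)=4$. The strong maximum principle gives $Y=3+x_1$ for $x_1>0$. By analyticity in $x$ this holds in all of $D_o$. Then $Y(-e,0)=2$, a contradiction.

Fix such an $\eta$. The interior Hölder estimate provides $r<\eta$ such that $Y(\cdot,0)\le4-3\eta$ on one of the cubes $O_r^\pm$. On this cube take a smooth $\chi_o\ge0$, equal to $0$ on $O^\pm_{r/2}$ and to $1$ on the boundary. Put
$$W=(4-3\eta)(1-t/s)+7\chi_o(x).$$
Then $Y\le W$ on the parabolic boundary of $O_r^\pm\times]0,s[$. Where $Y>W$ we have $\Theta=0$, so $\mathcal L(Y-W)\le-\eta/s+C\le0$ for small $s$. Hence $Y\le W$, and $W$ vanishes on the outlet. ∎

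Either outlet can nevertheless be supplied. Choose piecewise polynomial $\mathcal C^2$ functions $\chi,\chi^\pm$ with values in $[0,1]$ as follows. The function $\chi$ equals $1$ on $[-2,2]^d$ and is supported in $]-3,3[^d$. The function $\chi^\pm$ equals $1$ for $\pm x_1\ge1/2$ and $0$ for $\pm x_1\le0$.

Let $\zeta^\pm(x)\ge0$ be any function supported in $O^\pm_{r/2}$, with $\mathcal C^2$ norm at most $\eta/2$. In $D$ define
$$Y^\pm=\begin{cases}\min(1,t+2)\,\chi\,(3\pm x_1)&\text{if }t\le0,\\ \chi\,(3\pm x_1)\Big[\chi^\pm\big(1-\frac ts\big)+(1-\chi^\pm)\big(1-\frac{4t}s\big)^+\Big]+\frac ts\,\zeta^\pm&\text{if }t\ge0.\end{cases}\tag{5.3}$$
Then $0\le Y^\pm\le6$ and $Y^\pm(\cdot,s)=\zeta^\pm$.

On $O_r^\mp\times]s/4,s[$, where $Y^\pm=0$, put $V=-\Theta=-(4-2\eta)/s$. Elsewhere put $V=\mathcal LY^\pm+f_\rho(Y^\pm)$ and $\Theta=0$. Then (5.1) holds, and:

- $|V|\le C\rho$ in $D_o$;
- $V\le-(4-\frac32\eta)/s+C$ in $O_r^\pm\times]0,s[$;
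- $V\le-7/s+C$ in $O_r^\mp\times]0,s/4[$.

Here $C$ is independent of $s$ and $\zeta^\pm$. We fix $s$ so small that Lemma 5.1 applies and that these controls satisfy (5.2) for small $\rho$.

### 5.2. Drawing a formula in the cylinder.

A *wire* is a polygonal graph $\{(\xi(t),t)\mid t_0\le t\le t_1\}$ with $|\xi'|\le C$ and $1/C\le t_1-t_0\le C$. All formulas are in conjunctive normal form.

**Lemma 5.2.** *Given an integer $m$ and a formula with at most $m^d/3$ clauses of three literals, one can construct in time polynomial in $m$ an equisatisfiable formula $\Phi$ and a drawing of it in $Q_m=[0,Cm]^{d+1}$ with the following properties.*

*i) Each variable is a translate of $D$, whose two outlets are assigned to its two literals. Each clause is a point.*

*ii) Each occurrence of a literal in a clause is a wire, which starts in the part $O^\pm_{r/4}\times\{s\}$ of the outlet and ends at the clause. At most three wires start from a switch.*

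*iii) A distance at least $1/C$ separates distinct switches, wires of distinct clauses, a wire from every switch but its own, and the drawing from $\partial Q_m$.*

*Proof - Step 1: a formula on the lattice.* Give each occurrence its own copy of the variable. Arrange the copies along a Hamiltonian path of the grid $\{1,\dots,m\}^d$ in two ways: first with the copies of each variable consecutive, and then with the three copies of each clause consecutive. Every permutation of this grid is a product of at most $2dm$ rounds of disjoint exchanges of neighbors [2]. We use these rounds, which are computable in polynomial time, to pass from the first arrangement to the second.

Place a variable at each point of $\{1,\dots,m\}^d\times\{0,\dots,2dm\}$. Tie it, by two clauses expressing equivalence, to its image in the next layer. In the first layer tie consecutive copies of the same variable, and in the last layer impose the given clauses. The result is equisatisfiable with the given formula. It is a part of one fixed periodic formula $\Psi$, made of all clauses of at most three literals on points of $\mathbb Z^{d+1}$ at mutual distance at most $2$.

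*Step 2: a periodic drawing.* We draw the incidence graph of $\Psi$ with polygonal edges. This and all the following operations are done periodically, and once for all.

For $d\ge2$, general position avoids crossings. For $d=1$ we replace each crossing by Lichtenstein's crossover [14]. This is a planar formula with four terminals, which can be satisfied exactly when opposite terminals agree.

Next we replace each variable by a cycle of implications, so that each variable has at most three occurrences. When $d=1$, the edges of the same sign at a variable are then consecutive in cyclic order. We reroute the edges near the vertices so that they leave variables towards increasing $t$ and reach clauses from smaller $t$. When $d=1$, we put the positive edges on one side of the negative ones. A perturbation ensures that $t$ is not constant on any segment.

Along an edge from a literal $l$ to a clause, the local extrema of $t$ now come in pairs, a maximum followed by a minimum. Put new variables $w_1,\dots,w_k$ at the minima, and the clauses
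$$l\vee\neg w_1,\quad w_1\vee\neg w_2,\quad\dots,\quad w_{k-1}\vee\neg w_k$$
at the maxima. In the final clause replace $l$ by $w_k$. Now $t$ increases along every edge, from the variable to the clause.

Replace all variable points by small homothetic copies of $D$ of the same size. Join the edges to the proper outlets by disjoint increasing arcs, and magnify the picture so that these copies become translates of $D$. There are finitely many objects modulo the period, so the bounds on the wires and the separations in iii) hold with a fixed constant.

*Step 3: restriction.* Among the clauses coming from $\Psi$, keep those used in Step 1. Keep also the auxiliary clauses within a large fixed distance of them, with the wires and switches of all these clauses. Any assignment of the lattice variables extends to the auxiliary ones, with each copy equal to its original. Conversely, the auxiliary clauses force each literal delivered to a clause of $\Psi$ to imply the literal it replaces. After a translation we obtain $\Phi$ and its drawing. ∎

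### 5.3. The constraints.

Fix $r_1\le r/4$, much smaller than the distances in Lemma 5.2 iii). For each wire, extend $\xi$ by a constant after $t_1$, and put for $t\ge t_0$
$$\zeta(x,t)=\kappa\,\big((t_1+r_1-t)^+\big)^k\varphi^3,\qquad\varphi=(r_1^2-|x-\xi(t)|^2)^+.$$
Where $\zeta>0$, a direct calculation gives
$$\mathcal L\zeta+C_o\rho^2\zeta\le\kappa\,(t_1+r_1-t)^k\,\varphi\,\Big(-\frac kC\varphi^2+C\varphi-24m_or_1^2\Big).$$
We fix the integer $k$ so large that this is nonpositive. We then fix $\kappa>0$ so small that $\|\zeta(\cdot,t_0)\|_{\mathcal C^2}\le\eta/6$.

For a literal $l$, let $Y_l$ be the sum of the functions $\zeta$ of its wires after the final time of its switch. In the switch, let $Y_l$ be the function (5.3) for its outlet, with $\zeta^\pm$ equal to the initial value of that sum. Elsewhere let $Y_l=0$. Thus $Y_l$ has compact support, is Lipschitz, and has bounded second derivatives in $x$.

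Let $z_c$ be the point of the clause $c$. Choose $\sigma\in]0,\eta[$ so small that $\zeta\ge6\sigma$ on $\{|z-z_c|_\infty\le3\sigma\}$ for each wire of $c$. Fix a positive $\sigma'\le e^{-C_o}\sigma$. The bounds on the state are
$$\underline Y(z)=\max_c\,(3\sigma-|z-z_c|_\infty)^+,\qquad\overline Y=\sum_{\text{variables }w}\max(Y_w,Y_{\neg w}).$$
The bounds $\underline V\le V\le\overline V$ on the control are the step functions expressing the following conditions, where $C_3$ is a large constant:

- $V=0$ outside $Q_m$, and $|V|\le C_3$ in $Q_m$;
- $V\le0$ outside the switches;
- (5.2) holds in each switch.

**Proposition 5.1.** *i) If $\Phi$ is satisfiable, some control with $\underline V\le V\le\overline V$ has a state such that $\underline Y\le Y\le\overline Y$.*

*ii) If some control with $\underline V\le V\le\overline V$ has a state such that $\underline Y-\sigma'\le Y\le\overline Y+\sigma'$, then $\Phi$ is satisfiable.*

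*Proof -* i) Let $Y$ be the sum of the $Y_l$ over the true literals. In the switches use the controls of Section 5.1. Elsewhere put $V=\mathcal LY+f_\rho(Y)$, which is nonpositive by the choice of $k$. Then $Y$ solves (5.1) and vanishes outside $Q_m$, so it is the state of $V$. Clearly $Y\le\overline Y$. Each clause has a true literal, and hence $Y\ge\underline Y$.

ii) Call a literal *cold* if $Y$ vanishes on its outlet. In each switch $\overline Y\le6$, and $\overline Y=3+|x_1|$ on the translate of $D_o$. By Lemma 5.1 each variable has a cold literal. We choose one and declare it false. All literals which are not cold are then true.

Suppose that all the literals of a clause $c$ are cold. Let $U$ be the union of the open sets $\{\zeta>0,\ t>t_0\}$ over the wires of $c$. By Lemma 5.2 iii), $U$ meets no switch, and each point of $\partial U$ either lies in a cold outlet or satisfies $\overline Y=0$. Thus $Y\le\sigma'$ on $\partial U$.

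In $U$ we have $V\le0$, so $\mathcal LY\le C_o\rho^2Y$ where $Y>0$. Since $\rho^2t\le1$, the weak maximum principle gives $Y\le e^{C_o}\sigma'\le\sigma$ in $U$. But $z_c\in U$ and $Y(z_c)\ge3\sigma-\sigma'\ge2\sigma$, a contradiction. So every clause is satisfied. ∎

### 5.4. Hardness of the control problem.

We use the Exponential Time Hypothesis (ETH) in the following equivalent form [12]: there is $c>0$ such that the satisfiability of formulas with $k$ clauses of three literals cannot be decided in time $O(2^{ck})$.

**Theorem 5.1.** *Assume (H1), $\psi=0$ and $f(0)=0$. Consider only feasible problems $(\mathcal P)$ which satisfy (H2)–(H4) and $L=\ell=0$.*

*i) Let $q\ge q_*$. Unless P = NP, they cannot be solved with tolerance $\varepsilon$ in time polynomial in $n/\varepsilon$. Under ETH, there are $c,C>0$ such that those with $n\le\varepsilon^{-C}$ cannot be solved with tolerance $\varepsilon$ in time $O(\exp(c\,\varepsilon^{-\gamma}))$.*

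*ii) Let $1<q<q_*$, and fix $\varepsilon\in]0,1/2[$. Unless P = NP, they cannot be solved with tolerance $\varepsilon$ in time polynomial in $n$. Under ETH, time $O(\exp(n^c))$ is also excluded for some $c>0$.*

*Proof - Step 1: the scales.* We return to the original variables, and take $\rho\le c/m$, so that the image of $Q_m$ lies in $\overline Q$, away from $\Sigma$. If $V$ is supported in $Q_m$ and $|V|\le C_3$, then
$$\|v\|_q^q\le C\,\omega^q\,m^{d+1}\rho^{\,d+2-2q}.\tag{5.4}$$
We relate $\omega$ and $\varepsilon$ by $2\varepsilon=\sigma'\omega$, and make (5.4) at most $M^q$ as follows.

In case i), we take $\rho=c/m$, and $\omega$ comparable to $m^{-(2-1/q)}$ with a small constant. Then $\varepsilon^{-\gamma}\le Cm^d$.

In case ii), $\omega$ is fixed and $d+2-2q>0$. We take $1/\rho$ equal to a sufficiently large polynomial in $m$.

*Step 2: the data.* Let $\alpha,\beta,\underline v,\overline v$ be the bounds of Section 5.3 in the original variables, and define $F$ by (H4). The problem is always feasible. Indeed $Y=\frac12\sum_lY_l$ lies between $\underline Y$ and $\overline Y$, and it is the state of $V=\mathcal LY+f_\rho(Y)$, to which (5.4) applies.

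Let $n_o$ be a large polynomial in $m$. Choose Lipschitz, piecewise polynomial functions $v_1,v_2$ such that $\|v_1-\underline v\|_1+\|v_2-\overline v\|_1\le\varepsilon/n_o$. Put
$$G(z,v)=n_o\big((v_1(z)-v)^++(v-v_2(z))^+\big).$$
These data are explicit, can be evaluated in polynomial time, and satisfy (H2)–(H4) with $n$ polynomial in $m$.

*Step 3: the gap.* If $\Phi$ is satisfiable, Proposition 5.1 i) gives $\inf(\mathcal P)\le\varepsilon$. Conversely, we claim that $\Phi$ is satisfiable as soon as some $v\in U_{ad}$ satisfies
$$\int_QG(z,v)\le4\varepsilon,\qquad\|(F(\cdot,y_v)-\varepsilon)^+\|_1\le4\varepsilon/n_o.\tag{5.5}$$

Let $v'$ be the pointwise projection of $v$ on $[\underline v,\overline v]$. Then $\|v-v'\|_1\le5\varepsilon/n_o$. By (1.3), the function $w=(F(\cdot,y_{v'})-\varepsilon)^+$ satisfies $\|w\|_1\le C\varepsilon/n_o$. By (1.2) and Proposition 1.1 ii), its Hölder constant is bounded by a polynomial in $m$ which does not depend on $n_o$. For a suitable $n_o$, (1.4) gives $w\le\varepsilon$. Hence $F(\cdot,y_{v'})\le\sigma'\omega$, and Proposition 5.1 ii) proves the claim.

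It follows that the number $j$ of Definition 1.1 satisfies $j\le3\varepsilon$ if and only if $\Phi$ is satisfiable. For a formula with $k$ clauses we take $m=\lceil(3k)^{1/d}\rceil$, so that $m^d\le Ck$. The running times in the statement would then contradict P $\ne$ NP or ETH, respectively. ∎

**Remark 5.1.** *When $f=0$, the cost and all the constraints of these problems are convex in $(y,v,\theta)$, except for the condition $\theta y=0$.*

For $\delta>0$ and a fixed $\widetilde M\ge M$, the relaxed problem $(\mathcal P^\delta)$ of [7] minimizes the cost over the triples $(y,v,\theta)$ such that $y=K(v+\theta-f(y))$, $v\in U_{ad}$, $\theta\ge0$, $\|\theta\|_q\le\widetilde M$, and
$$\int_Q(y^-)^2\le\delta,\qquad\int_Q(F^+(z,y))^2\le\delta,\qquad\Big(\int_Q\theta y\Big)^2\le\delta.$$

**Corollary 5.1.** *Assume (H1)–(H3), $\psi=0$, $f(0)=0$ and $q>q_*$. Unless P = NP, the following tasks are impossible, even when $L,G,\ell,F$ are convex in their last variable.*

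*i) Solving $(\mathcal P)$ without state constraint, with tolerance $\varepsilon$, in time polynomial in $n/\varepsilon$.*

*ii) Computing $\inf(\mathcal P^\delta)$ within $\delta$ in time polynomial in $n/\delta$.*

*Proof -* i) In the preceding construction, drop the state constraint, take $L=F^+$, and divide $G$ and the tolerance by $n_o$. If $\Phi$ is satisfiable, the infimum is at most $\varepsilon/n_o$. A cost at most $4\varepsilon/n_o$ implies (5.5).

ii) We keep the data of Theorem 5.1. If $\Phi$ is satisfiable, then $\inf(\mathcal P^\delta)\le\varepsilon$, because $\|\theta_v\|_q\le M$ by (1.2).

Now let $(y,v,\theta)$ be feasible for $(\mathcal P^\delta)$. We have $(\theta-\theta_v)(y-y_v)\le\theta y^++\theta_vy^-$, and the right-hand side is nonnegative. Since $\|y\|_\infty\le C$, the energy inequality and Hölder's inequality give
$$\|y-y_v\|_2^2\le C\int_Q\theta y+C\int_Q(\theta+\theta_v)\,y^-\le C\delta^c.$$
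So the second condition in (5.5) holds if $1/\delta$ is a large polynomial in $m$. If $\Phi$ is not satisfiable, we conclude that $\inf(\mathcal P^\delta)\ge4\varepsilon$. An accuracy $\delta<\varepsilon$ distinguishes the two cases. ∎

## 6. Conclusion.

Under ETH, the worst case time needed to solve $(\mathcal P)$ globally, for $q>d/2+1$ and $n$ bounded by a large fixed power of $1/\varepsilon$, is $\exp(\varepsilon^{-dq/(2q-1)})$ up to logarithmic factors in the exponent. With pointwise bounds on the state this remains true at $q=d/2+1$. The power of $\varepsilon$ stays finite down to this value of $q$, while below it a fixed tolerance is already NP-hard.

The algorithm is meant to identify this power rather than for practical use. We have not removed the logarithmic factors, nor treated nonconvex state constraints at $q=d/2+1$. The sharp lower bound uses two-sided bounds on the state and a steep convex penalty on the control, so smaller classes of data may have a smaller exponent.
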